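# To What Extent Do Different Bases Match? Quasi-Equivalence in Nuclear Power Köthe Spaces of the First Type

Claude

*Autonomous unpublished manuscript*

## Abstract

In many classical nuclear spaces, a basis is unique up to permutation, scaling and automorphism. This property is called quasi-equivalence. It is known for power series spaces and for their Cartesian products. For their tensor products, and for Zahariuta's larger class of power Köthe spaces of the first type, only partial results have been available. We prove that any two bases of a nuclear power Köthe space of the first type are quasi-equivalent, with no growth or regularity assumption beyond nuclearity. We also classify these spaces up to isomorphism. The proof uses sets that resemble the subspace matches that Wang et al. introduced to compare neural networks. We grow approximate matches between two bases and give them a sawtooth boundary. A trace argument then bounds the imbalance of a match by the size of its boundary, and this bound yields a one-to-one correspondence between the bases.

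## 1 Introduction

A basis gives a Fréchet space coordinates, and one would like to know how much these coordinates depend on the choice of basis. Dragilev (1960) proved that any two bases of the space of holomorphic functions on the disc are quasi-equivalent. Mityagin (1961) extended this to nuclear power series spaces. The quasi-equivalence problem asks how far the phenomenon reaches; see Zahariuta (1996) for a survey.

In this work we settle the problem for nuclear *power Köthe spaces of the first type*, a class studied for this purpose since Zahariuta (1975). It contains all finite Cartesian and tensor products of power series spaces, and all their coordinate subspaces. The basic example is $\Lambda_0(A)\hat\otimes\Lambda_\infty(B)$, the tensor product of a finite type and an infinite type space. Each of its basis vectors carries two parameters, so there is no natural order in which to pair the vectors of two bases.

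Crone and Robinson (1975) and Kondakov (1974) solved the problem for spaces with a regular basis, where such an order exists. Zahariuta (1973) treated Cartesian products of a finite type and an infinite type space. For the first type class, Zahariuta and his collaborators handled special cases and developed invariants that count the parameter pairs lying in a union of $m$ rectangles. The strongest general result we know is due to Chalov, Terzioğlu and Zahariuta (2004). They used these invariants to show that isomorphic spaces of the class have the same coordinate subspaces of finite type and of infinite type, up to permutation and scaling.

The estimates behind these invariants depend on $m$, whereas a bijection requires one estimate for all sets at once. We obtain such an estimate and state it in language from the study of neural networks. Wang et al. (2018) compare two layers through *matches*, which are pairs of sets of neurons with the same or nearly the same span. They build every match as a union of minimal matches attached to single neurons. Our construction for two bases has a similar form. We attach a bounded approximate match to each basis vector, take unions, and show that the two sides of each union have nearly the same size. We use the terminology of that paper, but none of its theorems.

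Several other ingredients have precedents. Hall's theorem was brought to this problem by Mityagin (1971), and Lemma 12 is Dragilev's (1965) weak quasi-equivalence argument. The trace of a difference of projections is a standard index (Avron, Seiler and Simon, 1994). Laczkovich (1992) and Whyte (1999) derive bijections from boundary estimates. Bjerkevik (2021) verifies Hall's condition for persistence modules by showing that the error terms move in one direction. The main new step here is the sawtooth boundary, on which error terms cannot move in one direction for long.

We make three contributions.

1. We develop a theory of approximate matches between two bases, ending in a criterion for the existence of a bijection of bounded displacement (Theorem 8).
2. We classify nuclear power Köthe spaces of the first type up to isomorphism (Theorem 11).
3. We prove that all bases of such a space are quasi-equivalent (Theorem 13). This covers every finite tensor product of nuclear power series spaces.

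Section 2 describes the spaces. Section 3 presents the theory of matches, and Section 4 applies it. Section 5 draws consequences and Section 6 concludes. Proofs are given in the appendices.

## 2 Preliminaries

Scalars are real or complex, index sets are countably infinite, and "basis" means Schauder basis.

**Definition 1 (Quasi-Equivalence).** Two bases $(f_i)$ and $(g_i)$ of a Fréchet space are *quasi-equivalent* if there are a permutation $\sigma$, nonzero scalars $\gamma_i$ and an automorphism sending each $f_i$ to $\gamma_i g_{\sigma(i)}$.

Let $\alpha_i(p)$ be real numbers, nondecreasing in $p=1,2,\dots$. The *Köthe space* with these exponents consists of the sequences $\xi$ for which all the norms
$$\|\xi\|_p=\sum_i|\xi_i|e^{\alpha_i(p)}$$
are finite. Its unit vectors $e_i$ form a basis. The exponents $-A_i/p$ and $B_ip$ give the power series spaces $\Lambda_0(A)$ and $\Lambda_\infty(B)$.

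**Definition 2 (First Type).** A *power Köthe space of the first type* is a Köthe space with exponents $-A_i/p+B_ip$, where $A_i,B_i\ge0$.

Put $a_i=A_i+B_i+1$ and $\lambda_i=(B_i+1)/a_i$. The same space is given by
$$\alpha_i(p)=a_i\Big(-\frac1p+\lambda_ip\Big),\qquad a_i\ge1,\quad \frac1{a_i}\le\lambda_i\le1. \tag{1}$$
Indeed, the old exponent at $p$ lies between $\alpha_i(p)-p$ and $\alpha_i(p+1)$. We always use the normalization (1) and denote the space by $E(\lambda,a)$. Since $\alpha_i(p+n)\ge\alpha_i(p)+n$, multiplicative constants in norm estimates can be absorbed by increasing $p$.

We use three classical facts. For the first two, see Meise and Vogt (1997, §28).

**(F1) Grothendieck–Pietsch.** A Köthe space is nuclear if and only if for every $p$ there is $q$ with $\sum_ie^{\alpha_i(p)-\alpha_i(q)}<\infty$.

**(F2) Dynin–Mityagin.** If $(f_i)$ is a basis of a nuclear Fréchet space, then the coefficient map is an isomorphism onto the Köthe space with norms $\sum_i|\xi_i|\,\|f_i\|_p$.

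**(F3) Marriage theorem.** Suppose that a bipartite graph has finite degrees, and that every finite set on either side has at least as many neighbors as elements. Then the graph has a perfect matching. This is the theorem of Hall (1948) combined with the Cantor–Bernstein argument.

## 3 A Theory of Subspace Match for Two Bases

Let $\mathcal X$ and $\mathcal Y$ be disjoint index sets of two bases, and put $V=\mathcal X\cup\mathcal Y$. A *step* is an ordered pair $(v,v')$ of indices from opposite sides. Write $c(v,v')$ for the coefficient of the vector $v'$ in the expansion of the vector $v$. In this section we use only the identities
$$\sum_{v'}c(v,v')\,c(v',v'')=\delta_{v,v''}\qquad(v,v''\text{ on the same side}), \tag{2}$$
and we assume that these series converge absolutely. A *walk* is a sequence of consecutive steps. Its *weight* is the product of $|c|$ over its steps.

### 3.1 Structure of Exact Matches

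Following Wang et al. (2018), call a finite set $\Omega\subset V$ an *exact match* if the vectors in $\Omega\cap\mathcal X$ and those in $\Omega\cap\mathcal Y$ have the same span. Equivalently, no step with a nonzero coefficient leaves $\Omega$. Exact matches are closed under union and intersection. The smallest one containing a given vector, if there is one, is found by following nonzero coefficients from that vector. Every exact match is balanced:
$$|\Omega\cap\mathcal X|=|\Omega\cap\mathcal Y|.$$

In infinite dimensions there may be no nonempty exact match. For instance, a rank one perturbation of the identity can give every new basis vector infinite support. We must therefore stop the growth of a match early, and control the imbalance that this creates.

### 3.2 Structure of Approximate Matches

We place the indices in the plane by a *scale* $u:V\to\mathbb R$ and a *height* $h:V\to\mathbb Z$. Different indices may occupy the same point. Put
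$$d(v,v')=\max\{|u(v)-u(v')|,\ |h(v)-h(v')|\}.$$
A step $(v,v')$ is *long* if $d(v,v')>6$. It is *regular* if
$$|u(v')-u(v)|\le1\quad\text{and}\quad h(v')\ge h(v)-1,$$
and *irregular* otherwise. A regular step may gain any amount of height. A closed walk is *broken* if its periodic repetition never contains 300 consecutive regular steps. We have not optimized the numerical constants.

**Definition 3 (Chart).** The pair $(u,h)$ is a *chart* if:

1. every $d$-bounded subset of $V$ is finite;
2. there are numbers $\mu_v>0$ with $\sum_v\mu_v\le\frac12$ such that every broken closed walk $v_0,v_1,\dots,v_n=v_0$ has weight at most $\mu_{v_1}\cdots\mu_{v_n}$.

We fix a chart for the rest of the section.

**Definition 4 (Approximate Match).** Let $\Omega,W\subset V$ be finite. We call $\Omega$ an *approximate match with wall* $W$ if every step between $\Omega$ and $V\setminus\Omega$ either is long or has both ends in $W$.

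Long steps need not have small coefficients, since a chart controls only broken closed walks. We therefore need walls along which long steps force a walk to be broken.

**Definition 5 (Transversal Wall).** A *move* on $W$ is a walk of four steps, at least one of them long, whose two ends lie in $W$ at distance at most 48. A move is *regular* if all its steps are regular. The wall $W$ is *transversal* if no walk consists of 70 consecutive regular moves on $W$.

Transversal walls restore the balance of exact matches, up to a boundary term.

**Theorem 6 (Balance Theorem).** If $\Omega$ is an approximate match with a transversal wall $W$, then
$$\big|\,|\Omega\cap\mathcal X|-|\Omega\cap\mathcal Y|\,\big|\le3\min\{|W\cap\mathcal X|,\ |W\cap\mathcal Y|\}.$$

The boundary of an ordinary neighborhood can have tall vertical sides, which regular moves can climb. We remove these by letting the radius oscillate with the height. Let $z(n)=\operatorname{dist}(n,280\mathbb Z)\in[0,140]$. For a finite nonempty $S\subset V$, define
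$$f_S(v)=d(v,S)+2z(h(v)).$$

**Lemma 7 (Sawtooth Lemma).** For every real $\tau$, the set $\Omega_\tau(S)=\{f_S\le\tau\}$ is an approximate match with the transversal wall $W_\tau(S)=\{|f_S-\tau|\le18\}$.

**Remark 1.** We have $\Omega_\tau(S)=\bigcup_{v\in S}\Omega_\tau(\{v\})$. The bounded matches $\Omega_\tau(\{v\})$ play the role of the $v$-minimal matches of Wang et al. The constants in Lemma 7 do not depend on how many of them are united.

Comparing four nested matches around $S$ removes the boundary term and gives Hall's condition.

**Theorem 8 (Matching Theorem).** If a chart exists, then there is a bijection $\sigma:\mathcal X\to\mathcal Y$ with $d(x,\sigma(x))\le500$ for all $x$.

## 4 Power Köthe Spaces of the First Type

We now construct a chart for any isomorphism between nuclear spaces of the first type. Nuclearity supplies the numbers $\mu_v$.

**Lemma 9.** Let $E(\lambda,a)$ be nuclear. There are $\mu_v>0$ with $\sum_v\mu_v=\frac12$ such that for every $p$ there is $q$ with
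$$\alpha_v(p)-\log\mu_v\le\alpha_v(q)\quad\text{for all }v.$$
Moreover, $\{v:a_v\le C\}$ is finite for every $C$.

Let $T$ be an isomorphism between nuclear spaces of the first type indexed by $\mathcal X$ and $\mathcal Y$. Write $(\lambda_v,a_v)$ for the parameters of $v\in V$, and define $c$ by
$$Te_x=\sum_yc(x,y)e_y,\qquad T^{-1}e_y=\sum_xc(y,x)e_x.$$

**Lemma 10 (Chart Lemma).** The identities (2) hold with absolute convergence. There are $\Gamma\ge2$ and numbers $1=m_0<m_1<\cdots$ tending to infinity such that
$$u(v)=\log_\Gamma a_v,\qquad h(v)=\min\{j:\lambda_v\ge1/m_j\}$$
is a chart.

The reason is that a regular step costs one norm index, along a suitable sequence of norms, while an irregular step gains 300. Together with Theorem 8, this gives the classification.

**Theorem 11 (Classification Theorem).** For nuclear spaces $E(\lambda,a)$ and $E(\lambda',a')$, the following are equivalent.

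1. The spaces are isomorphic.
2. There are a bijection $\sigma$ of the index sets and a constant $C$ such that $C^{-1}a_i\le a'_{\sigma(i)}\le Ca_i$ for all $i$, and for every nonempty set $J$ of indices,
$$\inf_{i\in J}\lambda_i>0\iff\inf_{i\in J}\lambda'_{\sigma(i)}>0.$$
3. For some bijection $\sigma$, the map $e_i\mapsto e_{\sigma(i)}$ extends to an isomorphism.

To pass to arbitrary bases, we need to know that their coefficient spaces stay in the class.

**Lemma 12.** Every basis of a nuclear space of the first type can be rescaled so that its coefficient map is an isomorphism onto a space of the first type.

**Theorem 13 (Quasi-Equivalence Theorem).** Any two bases of a nuclear power Köthe space of the first type are quasi-equivalent.

## 5 Consequences

### 5.1 Tensor Products

**Corollary 14.** Let $E$ be obtained from nuclear power series spaces of either type by finitely many Cartesian products, completed projective tensor products, and passages to infinite-dimensional coordinate subspaces. Then all bases of $E$ are quasi-equivalent.

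In particular, this holds for $\Lambda_0(A)\hat\otimes\Lambda_\infty(B)$ whenever both factors are nuclear.

### 5.2 Isomorphism Invariants

Consider two isomorphic nuclear spaces of the first type and the chart of Lemma 10. By Theorem 8, the number of indices of one space in any region of the $(u,h)$-plane is at most the number of indices of the other within distance 500 of that region. Thus the counting estimates for unions of $m$ rectangles hold with one enlargement for all $m$.

The classification also gives a cancellation law.

**Corollary 15.** If $E$ and $F$ are nuclear spaces of the first type and $E^n\cong F^n$ for some $n\ge1$, then $E\cong F$.

## 6 Conclusion

We compared two bases through matches of sets of vectors, and recovered a one-to-one correspondence from the balance of these matches. This settles the quasi-equivalence problem and the isomorphic classification for nuclear power Köthe spaces of the first type.

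The argument raises three questions that it does not answer. Does Theorem 11 hold without nuclearity, when the errors in the trace are no longer summable? Is every complemented basic sequence in a nuclear space of the first type quasi-equivalent to part of the unit vector basis? Which other Köthe spaces admit transversal walls?

## A Omitted Proofs in Section 3

**Proof of Theorem 6 (Balance Theorem).** By symmetry, it suffices to prove the bound $3|W_0|$, where $W_0=W\cap\mathcal X$.

*The imbalance is a trace.* For $x,x'\in\mathcal X$, put
$$P(x,x')=\sum_{y\in\Omega\cap\mathcal Y}c(x,y)c(y,x'),\qquad D(x,x')=P(x,x')-\mathbf 1_\Omega(x)\,\delta_{x,x'}.$$
Since $\Omega$ is finite, (2) gives $P^2=P$ and $\sum_xP(x,x)=|\Omega\cap\mathcal Y|$, with absolutely convergent sums. Hence
$$\sum_xD(x,x)=|\Omega\cap\mathcal Y|-|\Omega\cap\mathcal X|. \tag{3}$$
Again by (2),
$$D(x,x')=\begin{cases}\ \ \ \sum_{y\in\Omega}c(x,y)c(y,x')&\text{if }x\notin\Omega,\\[2pt]-\sum_{y\notin\Omega}c(x,y)c(y,x')&\text{if }x\in\Omega.\end{cases}$$
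In both cases the step $(x,y)$ joins $\Omega$ to its complement. Definition 4 therefore gives
$$|D(x,x')|\le\sum_{y:\ (x,y)\text{ long}}|c(x,y)c(y,x')|\qquad(x\notin W_0). \tag{4}$$

If both steps of a closed walk $x,y,x$ are regular, then $d(x,y)\le1$. So such a walk is broken whenever $(x,y)$ is long. It follows that
$$\sum_{x\notin W_0}|D(x,x)|\le\sum_{x,y}\mu_x\mu_y\le\tfrac14. \tag{5}$$

*A matrix on the wall.* For $x,x'\in W_0$, let $Q(x,x')=P(x,x')$ if $d(x,x')\le24$, and $Q(x,x')=0$ otherwise. Put $N=Q^2-Q$. We claim that
$$|N(x,x')|\le\text{the total weight of the moves on }W\text{ from }x\text{ to }x'. \tag{6}$$

If $d(x,x')>48$, then $N(x,x')=0$.

If $24<d(x,x')\le48$, then $N(x,x')=Q^2(x,x')$. Its modulus is at most the total weight of the four-step walks from $x$ to $x'$. Each of these has a long step, so it is a move.

If $d(x,x')\le24$, then $Q(x,x')=P(x,x')=P^2(x,x')$. Therefore
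$$N(x,x')=-\sum_{x''}P(x,x'')P(x'',x'),$$
where the sum runs over those $x''\in\mathcal X$ for which $d(x,x'')>24$, or $d(x'',x')>24$, or $x''\notin W_0$. In the first two situations, every walk $x,y,x'',y',x'$ has a long step. In the third, $x''\ne x'$, so $P(x'',x')=D(x'',x')$. By (4), the term is then bounded by the total weight of the walks through $x''$ whose third step is long. This proves (6).

*The eigenvalues are bounded.* Any closed walk made of moves on $W$ is broken. Otherwise its periodic repetition would contain 300 consecutive regular steps, and hence 70 consecutive regular moves. Expanding the trace and using (6) and Definition 3, we get
$$|\operatorname{tr}N^n|\le\Big(\sum_v\mu_v\Big)^{4n}\le1\qquad(n\ge1).$$
So $\sum_{n\ge1}t^n\operatorname{tr}N^n$ converges for $|t|<1$. This series represents a rational function with a pole at the reciprocal of each nonzero eigenvalue of $N$. Hence all complex eigenvalues of $N$ have modulus at most 1.

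Every eigenvalue $\nu$ of $Q$ thus satisfies $|\nu^2-\nu|\le1$, so $|\nu|\le2$. Consequently
$$\Big|\sum_{x\in W_0}D(x,x)\Big|=\big|\operatorname{tr}Q-|W_0\cap\Omega|\,\big|\le3|W_0|.$$
This is also true if $W_0$ is empty. By (5), the quantity (3) has modulus at most $3|W_0|+\frac14$. It is an integer, so the theorem follows. ∎

**Proof of Lemma 7 (Sawtooth Lemma).** Write $f=f_S$ and $W=W_\tau(S)$. Since $f\ge d(\cdot,S)$, both sets in the lemma are bounded, and hence finite. The function $f$ is 3-Lipschitz for $d$.

Suppose $f(v)\le\tau<f(v')$ and one of $v,v'$ lies outside $W$. Then $f(v')-f(v)>18$, so $d(v,v')>6$. Thus $\Omega_\tau(S)$ is an approximate match with wall $W$.

Now suppose that $v_0,\dots,v_{70}\in W$ are the successive ends of 70 regular moves, and put $h_i=h(v_i)$. A long regular step gains at least 7 in height, and any regular step loses at most 1. Hence
$$4\le h_{i+1}-h_i\le48,\qquad |u(v_{i+1})-u(v_i)|\le4.$$
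In particular, $d(v_i,v_j)=h_j-h_i$ whenever $i<j$.

As $h_{70}-h_0\ge280$, the interval $[h_0,h_{70}]$ contains an interval $I=[140k,140k+140]$ with $k\in\mathbb Z$. Let $h_i$ and $h_j$ be the first and last of the heights lying in $I$. They are within 48 of the respective ends of $I$, so $h_j-h_i\ge44$. On $I$ the function $z$ is affine with slope $\pm1$. Therefore
$$|f(v_j)-f(v_i)|\ge2(h_j-h_i)-d(v_i,v_j)=h_j-h_i\ge44.$$
But $f$ varies by at most 36 on $W$, a contradiction. ∎

**Proof of Theorem 8 (Matching Theorem).** Join $x\in\mathcal X$ to $y\in\mathcal Y$ when $d(x,y)\le500$. All degrees are finite. Let $S\subset\mathcal X$ be finite and nonempty, and let $S'$ be its set of neighbors.

For $j=1,2,3,4$, put $\tau_j=280+40j$, and let $\Omega_j$ and $W_j$ be the match and wall of Lemma 7 at $\tau_j$. The walls are pairwise disjoint. Since $f_S\le280$ on $S$, they are disjoint from $S$, and $S\subset\Omega_j$. All these sets lie within distance 458 of $S$.

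Put $s_j=\min\{|W_j\cap\mathcal X|,|W_j\cap\mathcal Y|\}$, and choose $j$ with $s_j$ smallest. The walls $W_i$ with $i<j$ lie inside $\Omega_j$, and those with $i>j$ lie outside it. Hence
$$|\Omega_j\cap\mathcal X|\ge|S|+\sum_{i<j}s_i,\qquad |S'|\ge|\Omega_j\cap\mathcal Y|+\sum_{i>j}s_i.$$
Theorem 6 gives $|\Omega_j\cap\mathcal Y|\ge|\Omega_j\cap\mathcal X|-3s_j$. Combining the three inequalities,
$$|S'|\ge|S|+\sum_{i\ne j}s_i-3s_j\ge|S|.$$
The same argument applies to finite subsets of $\mathcal Y$. Now apply (F3). ∎

## B Omitted Proofs in Section 4

**Proof of Lemma 9.** By (F1), choose $q_p$ with $Z_p=\sum_ve^{\alpha_v(p)-\alpha_v(q_p)}<\infty$. Put
$$\mu_v=\sum_{p\ge1}2^{-p-1}Z_p^{-1}e^{\alpha_v(p)-\alpha_v(q_p)}.$$
Then $\sum_v\mu_v=\frac12$ and
$$\alpha_v(p)-\log\mu_v\le\alpha_v(q_p)+\log(2^{p+1}Z_p).$$
The constant is absorbed by increasing $q_p$.

Taking $p=1$ gives a $q$ with $\mu_v\ge e^{\alpha_v(1)-\alpha_v(q)}\ge e^{-qa_v}$ for all $v$. The last assertion follows because $\mu$ is summable. ∎

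**Proof of Lemma 10 (Chart Lemma).** Since $T$ and $T^{-1}$ are continuous, for every $p$ there is $q$ with
$$\sum_{v'}|c(v,v')|e^{\alpha_{v'}(p)}\le e^{\alpha_v(q)}\qquad(v\in V). \tag{7}$$
Applying (7) twice shows that the series in (2) converge absolutely. Their values follow from $T^{-1}T=I$ and $TT^{-1}=I$.

Take $\mu$ from Lemma 9, applied to the product of the two spaces. For a step, put
$$g(v,v')=\log\big(|c(v,v')|/\mu_{v'}\big)\in[-\infty,\infty).$$
By (7) and Lemma 9, for every $p$ there is $q>p$ such that $g(v,v')+\alpha_{v'}(p)\le\alpha_v(q)$ for all steps. Iterating, we find $1=p_0<p_1<\cdots$ such that $\beta_v(k)=\alpha_v(p_k)$ satisfies
$$g(v,v')\le\beta_v(k+1)-\beta_{v'}(k)\qquad(k\ge0). \tag{8}$$
Put $\eta_k=1/p_k-1/p_{k+1}>0$. From (1),
$$\beta_v(k+1)-\beta_v(k)\ge\eta_ka_v,\qquad\beta_v(k)-\beta_v(0)\le p_ka_v. \tag{9}$$

*Choice of the chart.* Set
$$K=302,\qquad\Gamma=\max\{2,\ p_K/\eta_1,\ p_{K+2}/\eta_K\}.$$
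Given $m_j$, choose $k_j>K$ with $p_{k_j}-p_K\ge2\Gamma m_j$, and put $m_{j+1}=p_{k_j+1}$. Then $m_{j+1}\ge4m_j$, so $h$ is well defined. Bounded sets are finite by Lemma 9.

*Irregular steps.* We claim that every irregular step satisfies
$$g(v,v')\le\beta_v(2)-\beta_{v'}(K). \tag{10}$$

First suppose $a_v>\Gamma a_{v'}$. By (9),
$$\beta_{v'}(K)-\beta_{v'}(0)\le p_Ka_{v'}\le\eta_1a_v\le\beta_v(2)-\beta_v(1).$$
Thus (10) follows from (8) with $k=0$.

Next suppose $a_{v'}>\Gamma a_v$. By (9),
$$\beta_v(K+2)-\beta_v(2)\le p_{K+2}a_v\le\eta_Ka_{v'}\le\beta_{v'}(K+1)-\beta_{v'}(K).$$
Thus (10) follows from (8) with $k=K+1$.

In the remaining case, $a_v\le\Gamma a_{v'}$ and $h(v)\ge j+2$, where $j=h(v')$. Then $\lambda_{v'}\ge1/m_j$ and $\lambda_v<1/m_{j+1}=1/p_{k_j+1}$. By (1),
$$\beta_v(k_j+1)-\beta_v(2)\le a_v(1+\lambda_vp_{k_j+1})\le2a_v\le2\Gamma a_{v'},$$
while
$$\beta_{v'}(k_j)-\beta_{v'}(K)\ge a_{v'}\lambda_{v'}(p_{k_j}-p_K)\ge2\Gamma a_{v'}.$$
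Thus (10) follows from (8) with $k=k_j$.

*Broken closed walks.* Let $v_0,\dots,v_n=v_0$ be broken. Let $r_i\le299$ be the number of consecutive regular steps immediately before position $i$, counted cyclically. Put $\ell_i=K-r_i\ge3$.

If $(v_i,v_{i+1})$ is regular, then $\ell_{i+1}=\ell_i-1$ and we use (8). If it is irregular, then $\ell_{i+1}=K$ and we use (10) together with the monotonicity of $\beta_{v_i}$. In both cases,
$$g(v_i,v_{i+1})\le\beta_{v_i}(\ell_i)-\beta_{v_{i+1}}(\ell_{i+1}).$$
The right sides sum to zero around the walk. Exponentiating shows that its weight is at most $\mu_{v_1}\cdots\mu_{v_n}$. ∎

**Proof of Theorem 11 (Classification Theorem).** Clearly 3 implies 1.

Assume 1. Lemma 10 and Theorem 8 give a bijection $\sigma$ that changes $u$ and $h$ by at most 500. The first requirement of 2 holds with $C=\Gamma^{500}$. The second holds because $\lambda$ is bounded away from zero on a set exactly when $h$ is bounded on it.

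Assume 2, and fix $p$. Write $\alpha'$ for the exponents of the second space. Let $J=\{i:\lambda'_{\sigma(i)}\ge1/(2p^2)\}$, and choose $\varepsilon>0$ with $\lambda_i\ge\varepsilon$ on $J$. Take an integer $q\ge\max\{2pC,\ (Cp+1)/\varepsilon\}$. For $i\notin J$,
$$\alpha'_{\sigma(i)}(p)\le-\frac{a'_{\sigma(i)}}{2p}\le-\frac{a_i}{q}\le\alpha_i(q).$$
For $i\in J$,
$$\alpha'_{\sigma(i)}(p)\le Cpa_i\le a_i(\varepsilon q-1)\le\alpha_i(q).$$
So $e_i\mapsto e_{\sigma(i)}$ extends continuously. Condition 2 is symmetric in the two spaces, so the inverse map does too. This proves 3. ∎

**Proof of Lemma 12.** Let $(e_x)$ be the unit vectors of $E(\lambda,a)$, and let $(f_y)$ be a basis. Denote the coefficient functionals by $e_x^*$ and $f_y^*$, and take $\mu$ from Lemma 9. Since
$$1=f_y^*(f_y)=\sum_xe_x^*(f_y)f_y^*(e_x)$$
and $\sum_x\mu_x=\frac12$, there is $x=x(y)$ with $|e_x^*(f_y)f_y^*(e_x)|\ge\mu_x$. This product is unchanged when $f_y$ is rescaled. We may therefore assume that $e_x^*(f_y)=1$ and $|f_y^*(e_x)|\ge\mu_x$.

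By (F2), for every $p$ there are $q$ and $C$ such that $|f_y^*(\xi)|\,\|f_y\|_p\le C\|\xi\|_q$ for all $\xi$ and $y$. Taking $\xi=e_{x(y)}$ and using Lemma 9, we find $q'$ independent of $y$ with
$$e^{\alpha_{x(y)}(p)}\le\|f_y\|_p\le\frac{Ce^{\alpha_{x(y)}(q)}}{\mu_{x(y)}}\le Ce^{\alpha_{x(y)}(q')}.$$
Thus the Köthe space in (F2) equals, with the same topology, the space of the first type with parameters $(\lambda_{x(y)},a_{x(y)})$. ∎

**Proof of Theorem 13 (Quasi-Equivalence Theorem).** Let $(f_y)$ be a basis of $E=E(\lambda,a)$, rescaled as in Lemma 12. Its coefficient map $T$ is an isomorphism onto a space $E'$ of the first type, which is therefore nuclear. By Theorem 11, there is an isomorphism $U:E\to E'$ with $Ue_x=e_{\sigma(x)}$ for a bijection $\sigma$. The automorphism $T^{-1}U$ sends $e_x$ to $f_{\sigma(x)}$. So every basis is quasi-equivalent to the unit vector basis, and hence any two bases are quasi-equivalent. ∎

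## C Omitted Proofs in Section 5

**Proof of Corollary 14.** A Cartesian product of Köthe spaces is indexed by the disjoint union of the index sets, and a coordinate subspace by a subset. The completed projective tensor product is the Köthe space indexed by pairs, with the exponents added. Each operation preserves nuclearity and the form $-A/p+Bp$ of the exponents. Apply Theorem 13. ∎

**Proof of Corollary 15.** Let $\mathcal X$ and $\mathcal Y$ index $E$ and $F$. Theorem 11 gives a bijection
$$\sigma:\mathcal X\times\{1,\dots,n\}\to\mathcal Y\times\{1,\dots,n\}$$
satisfying condition 2. Forgetting the second coordinates turns $\sigma$ into an $n$-regular bipartite multigraph on $\mathcal X\cup\mathcal Y$. Counting edges verifies the hypothesis of (F3), so this multigraph has a perfect matching. Every matched pair comes from a pair of $\sigma$, so the matching inherits condition 2. By Theorem 11, $E\cong F$. ∎
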